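\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nosort]{cite}

\newcommand{\tr}{^{\sf T}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{A Short Convergence Proof for Probabilistic Multi-Gossip in Decentralized Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textsc{MG-Skip}, due to Guo, Wang, Shi and Cao, is a decentralized proximal gradient method that communicates with probability $p$ in each iteration. Its main theorem asserts linear convergence with factor $\max\{(1-\alpha\mu)^2,(1-\alpha L)^2,1-p^2/5\}$ for every stepsize $0<\alpha<2/L$. We give a short proof. On every sample path, the next value of the Lyapunov function is bounded by an affine function of the coin flip. Replacing the coin by $p$ and completing one square yields the rate. The theorem rests on a spectral property of the multi-gossip matrix. A two-node example shows that the gossip parameters as originally printed do not ensure this property, and that the method can then diverge. We prove the property for corrected parameters, so that the theorem holds with its original constants on every connected network, using at most one more round per gossip call.
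\end{abstract}

\section{Introduction}
Let $n$ agents, linked by a connected undirected graph, cooperate to find
\begin{equation}\label{eq:problem}
x^\star=\arg\min_{x\in\mathbb{R}^d}\Big\{\frac1n\sum_{i=1}^n f_i(x)+r(x)\Big\},
\end{equation}
where only agent $i$ knows $f_i$ and all agents know $r$. Our hypotheses on the objective are those of \cite{MGSkip}.

\begin{ass}\label{ass:f}
Every $f_i:\mathbb{R}^d\to\mathbb{R}$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$ and $\kappa:=L/\mu$. The function $r:\mathbb{R}^d\to\mathbb{R}\cup\{\infty\}$ is proper, closed and convex.
\end{ass}

For methods that communicate in every iteration, linear rates on \eqref{eq:problem} were proved in \cite{PUDA,ABC}. ProxSkip \cite{ProxSkip} showed that, when $r=0$, communication can be skipped at random without shortening the stepsize, and RandProx \cite{RandProx} placed this in a general primal--dual framework. Guo, Wang, Shi and Cao \cite{MGSkip} treated general $r$ with \textsc{MG-Skip}, which runs several gossip rounds whenever it communicates. Their main result, \cite[Theorem 1]{MGSkip}, is a linear rate that does not depend on the network.

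Most of their proof is spent on a one-step estimate in expectation \cite[Lemma 2]{MGSkip}. The shortest earlier derivation of this estimate that we know is that of Guo, Shi, Xu and Cao \cite[Lemma 2]{FlexATC}, for the more general method FlexATC. Both proofs average the primal and the dual error separately, and then rewrite the two results until the unwanted terms cancel; see Table~\ref{tab:proofs}. We show that these computations can be avoided. Our contributions are the following.

\begin{table}[!t]
\renewcommand\arraystretch{1.3}
\centering
\caption{Derivations of the one-step estimate.}\label{tab:proofs}
\begin{tabular}{cccc}
\hline
Proof & Auxiliary & Averaged over & Cancellation of\\
 & iterates & the coin & separate averages\\
\hline
\cite[App.~D]{MGSkip} & two & two squared errors & needed\\
\cite[Lem.~2]{FlexATC} & none & two squared errors & needed\\
This paper & none & the coin itself & not needed\\
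\hline
\end{tabular}
\end{table}

\begin{itemize}
\item We derive the theorem from a deterministic inequality that is affine in the coin (Lemma~\ref{lem:path}). The Lyapunov function, the ranges of $\alpha$ and $p$, and the rate are those of \cite{MGSkip}. Almost sure convergence follows without a supermartingale theorem.
\item The theorem uses a spectral bound on the multi-gossip matrix, taken in \cite{MGSkip} from its Proposition~1. With the gossip parameters printed there, both that bound and the theorem are false. We correct the parameters and prove the bound for every network (Proposition~\ref{prop:gossip}).
\end{itemize}
No result of \cite{MGSkip} or \cite{FlexATC} is used. We quote two textbook inequalities: the nonexpansiveness of proximal maps and the gradient inequality \eqref{eq:nesterov}.

Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} gives the counterexample, and Section~\ref{sec:end} concludes. Complete proofs are in the appendices; the convergence argument is Appendices~\ref{ap:path} and~\ref{ap:thm}.

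\section{The Algorithm}\label{sec:alg}
The agents' vectors are the rows $x_i\tr$ of a matrix $\M{x}\in\mathbb{R}^{n\times d}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\M{1}$ for the all-ones vector. Put $F(\M{x})=\sum_i f_i(x_i)$, $R(\M{x})=\sum_i r(x_i)$ and
\[
\mathcal{H}=\{\M{x}\in\mathbb{R}^{n\times d}:\M{1}\tr\M{x}=0\}.
\]

\subsection{Network Graph}
One communication round is one multiplication by a mixing matrix $\M{W}$ supported on the graph.

\begin{ass}\label{ass:W}
$\M{W}=\M{W}\tr$, $\M{W1}=\M{1}$, and the spectral radius $\rho$ of $\M{W}-\frac1n\M{11}\tr$ lies in $(0,1)$.
\end{ass}

A gossip call takes $K$ rounds and applies $\bar{\M{M}}=\M{M}_K$, where $\M{M}_{-1}=\M{M}_0=\M{I}$ and
\begin{equation}\label{eq:gossip}
\M{M}_{k+1}=(1+\eta_k)\M{W}\M{M}_k-\eta_k\M{M}_{k-1}.
\end{equation}
Whatever the $\eta_k$, the matrix $\bar{\M{M}}$ is symmetric and $\bar{\M{M}}\M{1}=\M{1}$. The only other property needed, here as in \cite[Appendix D]{MGSkip}, is that
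\begin{equation}\label{eq:G}
\text{the eigenvalues of $\bar{\M{M}}$ on $\M{1}^\perp$ lie in $[-1,3/5]$.}
\end{equation}

\begin{prop}\label{prop:gossip}
Let Assumption~\ref{ass:W} hold, let $K=\lceil1/\sqrt{1-\rho}\,\rceil$, and define $\tau>0$ by $\cosh\tau=1/\rho$. Then \eqref{eq:G} holds in each of the following cases.
\begin{itemize}
\item[(a)] $\eta_0=0$ and $\eta_k=\frac{\cosh((k-1)\tau)}{\cosh((k+1)\tau)}$ for $k\ge1$.
\item[(b)] $\M{W}\succeq0$ and $\eta_k=e^{-2\tau}=\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}$ for all $k$.
\end{itemize}
\end{prop}
\begin{IEEEproof}
Given in Appendix~\ref{ap:gossip}.
\end{IEEEproof}

Case (a) is classical Chebyshev acceleration, used for decentralized optimization in \cite{Scaman}. It covers every network, and it is all that we need. Case (b) is included for those who wish to keep the constant-momentum routine of \cite{MGSkip}, which goes back to \cite{LiuMorse}; see also \cite{Ye}. It applies to any network after $\M{W}$ is replaced by $(\M{I}+\M{W})/2$, which reduces $1-\rho$ by a factor of at most two.

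Set $\M{B}=\frac12(\M{I}-\bar{\M{M}})$ and $\M{S}=\sqrt{\M{B}}$. By \eqref{eq:G},
\begin{equation}\label{eq:B}
0\preceq\M{B}\preceq\M{I},\qquad \|\M{Sw}\|^2\ge\tfrac15\|\M{w}\|^2\quad(\M{w}\in\mathcal{H}).
\end{equation}
Acting on $\mathbb{R}^{n\times d}$, the matrix $\M{S}$ has range $\mathcal{H}$. Its kernel $\mathcal{H}^\perp$ consists of the matrices with equal rows.

\subsection{The Iteration}
Let $\theta_0,\theta_1,\ldots\in\{0,1\}$ be independent coins with mean $p$. Starting from a given $\M{x}^0$ and $\M{y}^0=0$, \textsc{MG-Skip} \cite[Eq.~(6)]{MGSkip} computes
\begin{subequations}\label{eq:alg}
\begin{align}
\M{z}^t&=\M{x}^t-\alpha\nabla F(\M{x}^t)-\alpha\M{y}^t,\label{eq:z}\\
\M{y}^{t+1}&=\M{y}^t+\tfrac{p}{\alpha}\theta_t\M{B}\M{z}^t,\\
\M{x}^{t+1}&=\prox_{\alpha R}\big((\M{I}-\theta_t\M{B})\M{z}^t\big),
\end{align}
\end{subequations}
where $\prox_{\alpha R}(\M{z})=\arg\min_{\M{x}}\{\alpha R(\M{x})+\frac12\|\M{x}-\M{z}\|^2\}$. No communication takes place when $\theta_t=0$. Since $\M{y}^t\in\mathcal{H}$, there is a unique dual variable $\M{u}^t\in\mathcal{H}$ with $\M{y}^t=\M{S}\M{u}^t$, and
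\begin{equation}\label{eq:u}
\M{u}^{t+1}=\M{u}^t+\tfrac{p}{\alpha}\theta_t\M{S}\M{z}^t.
\end{equation}

\section{Main Results}\label{sec:main}
Errors are measured from a solution of the optimality system
\begin{subequations}\label{eq:opt}
\begin{align}
\M{z}^\star&=\M{x}^\star-\alpha\nabla F(\M{x}^\star)-\alpha\M{S}\M{u}^\star,\label{eq:opt1}\\
\M{S}\M{z}^\star&=0,\qquad \M{x}^\star=\prox_{\alpha R}(\M{z}^\star),\label{eq:opt2}
\end{align}
\end{subequations}
which is the condition $0\in\mathcal{M}(\M{x}^\star,\M{z}^\star,\M{u}^\star)$ of \cite{MGSkip} written out. The first lemma is known \cite{PUDA,ABC}, and serves only to identify the limit.

\begin{lem}\label{lem:opt}
Let Assumption~\ref{ass:f} and \eqref{eq:G} hold, and let $\alpha>0$. Then \eqref{eq:opt} has a solution, unique up to adding an element of $\mathcal{H}^\perp$ to $\M{u}^\star$. Every row of $\M{x}^\star$ is the solution of \eqref{eq:problem}.
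\end{lem}
\begin{IEEEproof}
Given in Appendix~\ref{ap:opt}.
\end{IEEEproof}

Take the solution with $\M{u}^\star\in\mathcal{H}$. As in \cite{ProxSkip,MGSkip}, define
\[
\Psi^t=\|\M{x}^t-\M{x}^\star\|^2+\frac{\alpha^2}{p^2}\|\M{u}^t-\M{u}^\star\|^2.
\]
The next lemma is the key step. It involves no expectation.

\begin{lem}\label{lem:path}
In the setting of Lemma~\ref{lem:opt}, let $0<p\le1$, $\M{e}=\M{z}^t-\M{z}^\star$ and $\M{w}=\frac{\alpha}{p}(\M{u}^t-\M{u}^\star)$. For either value of the coin,
\begin{equation}\label{eq:path}
\Psi^{t+1}\le\|\M{e}\|^2+2\theta_t\langle\M{e},\M{Sw}\rangle+\|\M{w}\|^2.
\end{equation}
\end{lem}
\begin{IEEEproof}
Given in Appendix~\ref{ap:path}.
\end{IEEEproof}

\subsection{Convergence Analysis}
\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:f} hold, and let $\bar{\M{M}}$ be any multi-gossip matrix satisfying \eqref{eq:G}, such as those of Proposition~\ref{prop:gossip}. Let $0<p\le1$, $0<\alpha<2/L$ and
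\[
\zeta=\max\big\{(1-\alpha\mu)^2,\,(1-\alpha L)^2,\,1-p^2/5\big\}<1.
\]
Then the iterates \eqref{eq:alg} satisfy, for all $t\ge0$,
\begin{equation}\label{eq:rate}
\E\|\M{x}^t-\M{x}^\star\|^2\le\E\Psi^t\le\zeta^t\Psi^0.
\end{equation}
Furthermore, $\M{x}^t\to\M{x}^\star$ and $\M{u}^t\to\M{u}^\star$ almost surely.
\end{thm}
\begin{IEEEproof}
Given in Appendix~\ref{ap:thm}.
\end{IEEEproof}

\noindent\textbf{$\bullet$ Other dual representatives.} Adding elements of $\mathcal{H}^\perp$ to $\M{u}^0$ or $\M{u}^\star$ leaves $\M{x}^t$ unchanged and cannot decrease $\Psi^0$. Hence $\E\|\M{x}^t-\M{x}^\star\|^2\le\zeta^t\Psi^0$ holds for every solution of \eqref{eq:opt}. The limit $\M{u}^t\to\M{u}^\star$ requires a normalization, and ours is the one used in \cite[Appendix D]{MGSkip}.

\smallskip
\noindent\textbf{$\bullet$ Complexity.} For $\alpha=1/L$ and $1/\sqrt\kappa\le p\le1$ we have $\zeta\le1-1/(5\kappa)$. So $T=\lceil5\kappa\log(1/\epsilon)\rceil$ iterations give $\E\Psi^T\le\epsilon\Psi^0$, at an expected cost of $pKT$ rounds. With $p=1/\sqrt\kappa$ and Proposition~\ref{prop:gossip}, this is $\mathcal{O}(\sqrt{\kappa/(1-\rho)}\log(1/\epsilon))$, as claimed in \cite{MGSkip}.

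\subsection{Further Discussions}
The argument can be read from one quadratic form, whose square can be completed in two ways:
\begin{align*}
Q(s)&:=\|\M{e}\|^2+2s\langle\M{e},\M{Sw}\rangle+\|\M{w}\|^2\\
&\phantom{:}=\big(\|\M{e}\|^2-\|s\M{Se}\|^2\big)+\|\M{w}+s\M{Se}\|^2\\
&\phantom{:}=\|\M{e}+s\M{Sw}\|^2+\big(\|\M{w}\|^2-\|s\M{Sw}\|^2\big).
\end{align*}
At $s=\theta_t$, the second line bounds the new primal and dual errors. At $s=p$, the third line consists of the old errors, each contracted. As $Q$ is affine in $s$, averaging over $\theta_t$ gives
\[
\E_t\Psi^{t+1}\le\E_tQ(\theta_t)=Q(p)\le\zeta\Psi^t.
\]

Several ingredients are inherited. The Lyapunov function comes from \cite{ProxSkip}. Discarding the proximal map by nonexpansiveness and using $(\M{I}-\M{B})^2\preceq\M{I}-\M{B}$ is the approach of \cite{PUDA} for $p=1$ and of \cite{FlexATC} for general $p$. The identity in the third line appears in \cite[Appendix D]{MGSkip} as a difference of squares. What we add is the pathwise bound \eqref{eq:path}, which replaces both expectation computations and the matching of their terms.

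The saving does not come from treating a special case of FlexATC. That method replaces $\M{I}-\theta_t\M{B}$ in the primal update by a symmetric $\M{A}_t$ with $\M{A}_t\M{1}=\M{1}$ and $\M{A}_t^2\preceq\M{I}-\theta_t\M{B}$. Appendix~\ref{ap:path} uses only these properties, so \eqref{eq:path} holds for it as well.

\section{A Two-Node Example}\label{sec:ex}
We now show why the gossip parameters had to be corrected. The values printed in \cite{MGSkip} are $K=\lfloor1/\sqrt{1-\rho}\rfloor$ and $\eta_k\equiv\eta_+$, where
\[
\eta_\pm=\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1\pm\rho^2}}.
\]
The value $\eta_+$ is presumably a misprint for $\eta_-$, so we treat both.

Take $n=2$, $d=1$, $r=0$, $f_1(x)=\frac12(x-1)^2$, $f_2(x)=\frac12(x+1)^2$, $\alpha=p=1$, and
\[
\M{W}=\frac12\begin{pmatrix}1-\rho&1+\rho\\1+\rho&1-\rho\end{pmatrix},\qquad \M{c}=\begin{pmatrix}1\\-1\end{pmatrix}.
\]
Then $\mu=L=1$, $\M{x}^\star=0$, $\zeta=4/5$ and $\M{Wc}=-\rho\M{c}$. For $3/4\le\rho<8/9$ the printed rule gives $K=2$. With constant momentum $\eta$, recursion \eqref{eq:gossip} yields $\bar{\M{M}}\M{c}=m\M{c}$, where
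\[
m=(1+\eta)^2\rho^2+\eta(1+\eta)\rho-\eta.
\]
Since $\M{x}-\nabla F(\M{x})=\M{c}$ for all $\M{x}$, iteration \eqref{eq:alg} reduces to $\M{z}^0=\M{c}$ and $\M{x}^{t+1}=\M{z}^{t+1}=(\M{I}-\M{B})\M{z}^t$. Therefore
\[
\|\M{x}^t-\M{x}^\star\|^2=2\Big(\frac{1+m}{2}\Big)^{2t},\qquad t\ge1.
\]

At $\rho=0.78$ we get $m\approx0.811$ for $\eta_+$ and $m\approx0.911$ for $\eta_-$. In both cases $4/5<m<1$. Thus $\M{S}$ and $\Psi^0$ are well defined, but the squared error exceeds $2(0.81)^t$, which violates \eqref{eq:rate} for large $t$. At $\rho=7/8$ we get $m\approx1.158$ and $m\approx1.453$, and the iterates diverge.

The fault lies in the proof of \cite[Proposition 1]{MGSkip}. It uses the spectral radius of a nonnormal companion matrix as its norm, and it replaces the exponent $K$ by the possibly larger $1/\sqrt{1-\rho}$. On any network where the printed parameters do satisfy \eqref{eq:G}, Theorem~\ref{thm:main} applies to them unchanged.

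\section{Conclusion}\label{sec:end}
The linear rate of \textsc{MG-Skip} follows from one pathwise inequality that is affine in the coin. With the gossip parameters of Proposition~\ref{prop:gossip}, the rate and the communication complexity announced in \cite{MGSkip} hold on every connected network.

\appendices

\section{Proof of Proposition~\ref{prop:gossip}}\label{ap:gossip}
\begin{IEEEproof}
Write an eigenvalue of $\M{W}$ on $\M{1}^\perp$ as $\rho\cos\phi$ with $\phi\in[0,\pi]$. Let $m_k$ be the corresponding eigenvalue of $\M{M}_k$.

(a) For $k\ge1$ we have $(1+\eta_k)\rho=2\cosh(k\tau)/\cosh((k+1)\tau)$, so induction gives $m_k=\cos(k\phi)/\cosh(k\tau)$ for $k\ge0$. Comparing power series,
\[
\cosh(K\tau)\ge1+K^2(\cosh\tau-1)=1+K^2\frac{1-\rho}{\rho}\ge2.
\]
Hence $|m_K|\le1/2$.

(b) Now $\phi\le\pi/2$. With $q=e^{-\tau}$, the recursion reads $m_{k+1}=2q\cos\phi\,m_k-q^2m_{k-1}$ with $m_{-1}=m_0=1$. Its solution is
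\[
m_k=q^k\Big(\cos k\phi+(\cos\phi-q)\frac{\sin k\phi}{\sin\phi}\Big),
\]
where the quotient means $k$ at $\phi=0$. From $e^{\tau^2/2}\ge\cosh\tau=1/\rho\ge e^{1-\rho}$ we get $K\tau\ge\sqrt2$. Consider the second term in the parentheses at $k=K$. If $\cos\phi\ge q$, its modulus is at most $(1-q)K\le K\tau$. Otherwise $0<q-\cos\phi\le1-\cos\phi\le\sin\phi$, and its modulus is at most $1\le K\tau$. Since $(1+s)e^{-s}$ decreases for $s\ge0$, we obtain $|m_K|\le(1+K\tau)e^{-K\tau}\le(1+\sqrt2)e^{-\sqrt2}<3/5$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:opt}}\label{ap:opt}
\begin{IEEEproof}
Let $f=\frac1n\sum_if_i$. Condition \eqref{eq:opt2} says that $\M{z}^\star=\M{1}z\tr$ and $\M{x}^\star=\M{1}x\tr$ with $z-x\in\alpha\partial r(x)$. As $\M{S}$ has range $\mathcal{H}$, equation \eqref{eq:opt1} can then be solved for $\M{u}^\star$ exactly when $z=x-\alpha\nabla f(x)$, and the solution is unique modulo $\mathcal{H}^\perp$. The remaining condition is $0\in\nabla f(x)+\partial r(x)$, which holds exactly at the unique minimizer of \eqref{eq:problem}.
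\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:path}}\label{ap:path}
\begin{IEEEproof}
Write $\theta=\theta_t=\theta^2$. The proximal map is $1$-Lipschitz \cite[Proposition 12.28]{BC}, and $(\M{I}-\theta\M{B})^2\preceq\M{I}-\theta\M{B}$ by \eqref{eq:B}. With \eqref{eq:opt2}, this gives
\[
\|\M{x}^{t+1}-\M{x}^\star\|^2\le\|(\M{I}-\theta\M{B})\M{e}\|^2\le\|\M{e}\|^2-\|\theta\M{Se}\|^2.
\]
By \eqref{eq:u} and $\M{Sz}^\star=0$, the dual term of $\Psi^{t+1}$ is $\|\M{w}+\theta\M{Se}\|^2$. Adding it and expanding the square gives \eqref{eq:path}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{ap:thm}
\begin{IEEEproof}
Put $\M{d}=\M{x}^t-\M{x}^\star$ and $\M{g}=\nabla F(\M{x}^t)-\nabla F(\M{x}^\star)$. We first recall why a gradient step contracts. Since $F$ is $\mu$-strongly convex and $L$-smooth, \cite[Theorem 2.1.12]{Nesterov} gives
\begin{equation}\label{eq:nesterov}
(L+\mu)\langle\M{g},\M{d}\rangle\ge\mu L\|\M{d}\|^2+\|\M{g}\|^2,
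\end{equation}
that is, $\|\M{g}-\frac{L+\mu}{2}\M{d}\|\le\frac{L-\mu}{2}\|\M{d}\|$. By the triangle inequality,
\begin{align}
\|\M{d}-\alpha\M{g}\|&\le\big(|1-\alpha\tfrac{L+\mu}{2}|+\alpha\tfrac{L-\mu}{2}\big)\|\M{d}\|\nonumber\\
&=\max\{|1-\alpha\mu|,|1-\alpha L|\}\,\|\M{d}\|.\label{eq:grad}
\end{align}

Let $\E_t$ denote expectation given $\theta_0,\ldots,\theta_{t-1}$. These coins determine $\M{e}$ and $\M{w}$. Subtracting \eqref{eq:opt1} from \eqref{eq:z} shows that $\M{e}+p\M{Sw}=\M{d}-\alpha\M{g}$. Since $\M{w}\in\mathcal{H}$, it follows from \eqref{eq:path}, \eqref{eq:grad} and \eqref{eq:B} that
\begin{align*}
\E_t\Psi^{t+1}&\le\|\M{e}\|^2+2p\langle\M{e},\M{Sw}\rangle+\|\M{w}\|^2\\
&=\|\M{e}+p\M{Sw}\|^2+\|\M{w}\|^2-p^2\|\M{Sw}\|^2\\
&\le\zeta\|\M{d}\|^2+(1-p^2/5)\|\M{w}\|^2\le\zeta\Psi^t.
\end{align*}
Induction gives \eqref{eq:rate}. Finally, $\E\sum_t\Psi^t\le\Psi^0/(1-\zeta)<\infty$. So almost surely the series converges, and $\Psi^t\to0$.
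\end{IEEEproof}

\end{document}
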